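# Solving the Constrained Lasso with Fewer Than √rank Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order sparsity makes the cost of the Newton systems for the constrained Lasso independent of the number $n$ of features. Every iteration, however, still multiplies the whole transposed data matrix by a vector. We ask how many of these full products are needed when a small number of individual columns may also be read. Let $D$ be the number of observations plus the number of constraints. Interior point methods take $\tilde O(\sqrt D)$ iterations. We give a method that reaches relative error $\varepsilon$ with $\tilde O(\min\{D^{2/5},(D/\varepsilon)^{1/4}\})$ full products and $\mathrm{poly}(D,\log(n/\varepsilon))$ column reads. It requires no conditioning or nondegeneracy assumption. We also prove that $\tilde\Omega(D^{1/4})$ products are necessary, which determines the complexity at constant accuracy up to logarithmic factors. On $P$ machines the method transmits $\tilde O(PD^{7/5}+\mathrm{poly}(D))$ numbers, whereas the leading term for distributed interior point methods is $PD^{3/2}$.

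## 1. Introduction

Linear equations are a convenient way to put prior knowledge into sparse regression. They lead to the constrained Lasso
$$
\mathrm{opt}=\min_x\Big\{f(x):=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1\ :\ Bx=d\Big\},\tag{1}
$$
where $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{s\times n}$ and $\lambda>0$. Write $D=m+s$ and $\bar A=[A;-B]$. We are interested in $n\gg D$.

Examples include the ordinary Lasso and the Lasso with a sum-to-zero constraint. Another is basis pursuit ($m=0$), a linear program whose dual is $\ell_\infty$ regression.

Deng and So (2019) solve (1) by a semismooth Newton augmented Lagrangian method. Their Newton matrix involves only the active columns, so solving for the Newton direction is cheap however large $n$ is. To find the active columns, each step computes a *full product* $\bar A^Ty$. Working set methods and Clarkson's algorithm divide their work in the same way. This suggests a basic question: if work on a few columns is cheap, how many full products does (1) require? For linear programs, the best bound we know of at high accuracy comes from the $\tilde O(\sqrt D)$ iterations of Lee and Sidford (2019). Throughout, $\tilde O$ and $\tilde\Omega$ hide powers of $\log(nD/\varepsilon)$.

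**Our contributions.** We show that $\sqrt D$ is not the answer.

(a) Every feasible instance can be solved to relative error $\varepsilon$ with $\tilde O(\min\{D^{2/5},(D/\varepsilon)^{1/4}\})$ full products (Theorem 1). The first bound depends only polylogarithmically on $1/\varepsilon$.

(b) Any constant-factor approximation needs $\tilde\Omega(D^{1/4})$ full products, even if polynomially many products $\bar Ax$ are free (Theorem 2).

(c) Deng and So propose distributed versions of their framework as future work. Our method distributes directly, at a cost of $\tilde O(D^{7/5})$ numbers per machine plus a term independent of the number of machines (Corollary 1).

The method rests on a center for polytopes, obtained by averaging randomly tilted inscribed ellipsoids. While constraints are added during a phase, this center travels a total distance $\tilde O(D)$ in one *fixed* norm. One sketch of $\bar A$ therefore serves the whole phase. The same ellipsoids supply the norm for the next phase.

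## 2. Related work

The method of Deng and So builds on that of Li et al. (2018) for the Lasso. Both papers give asymptotic convergence rates. For linear programs in $D$ variables, Clarkson (1995) uses $O(D\log n)$ full products and reads polynomially many constraints. Assadi et al. (2019) adapt his method to streams and networks. Liu et al. (2020) implement the Lee–Sidford barrier in $\tilde O(\sqrt D)$ passes over the data. At low accuracy, Jambulapati et al. (2022) solve $\ell_\infty$ regression with $\tilde O(D^{1/3}\varepsilon^{-2/3})$ linear systems.

Van den Brand et al. (2020) solve tall dense linear programs in nearly linear time. Their data structures read every entry, and we do not improve their running time for explicitly stored dense matrices. Counting products is relevant when the matrix is implicit or is spread over many machines. In the latter setting, Ghadiri et al. (2024) solve well-conditioned linear programs with $\tilde O(PD^{3/2}+D^2)$ words of communication. Kornowski and Shamir (2025) and Karmarkar et al. (2025) count matrix–vector products for normalized matrix games. In their model a column read costs a whole product, and the bounds are polynomial in $1/\varepsilon$.

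Several of our ingredients are borrowed. Reweighted sampling of constraints is due to Clarkson. Tracking a matrix–vector product by sketches and occasional exact updates, combined with rejection sampling from a softmax distribution, is an idea of Carmon et al. (2024). Our movement bound adapts the Steiner point argument of Bubeck et al. (2020). The lower bound combines a chain in the style of Nemirovski (1994) with a Gaussian version of the subset-sum hashing argument of Impagliazzo and Naor (1996).

## 3. Problem formulation and a working set method

### 3.1 Dual problem and cost model

We assume that (1) is feasible and that $0<\varepsilon\le1/2$. An algorithm knows $b,d,\lambda$ and the dimensions. It accesses $\bar A$ through full products $y\mapsto\bar A^Ty$ and *column reads* $i\mapsto\bar Ae_i$. Other computation, in exact real arithmetic, is not counted.

Put $a_i=\bar Ae_i/\lambda$. For $y=(u,v)\in\mathbb R^m\times\mathbb R^s$ and $W\subseteq\{1,\dots,n\}$, let
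$$
g(y)=-\tfrac12\|u\|^2-b^Tu+d^Tv,\qquad \mathcal P(W)=\{y:|a_i^Ty|\le1\text{ for all }i\in W\}.
$$
Let $\mathrm{opt}(W)$ be the value of (1) when $x$ is supported on $W$. If this restricted problem is feasible, duality gives $\mathrm{opt}(W)=\max_{\mathcal P(W)}g$.

For the analysis, fix a solution $x^*$ of (1) and set $\xi_i=\lambda|x_i^*|$. Since $f(x^*)\ge g(y)+\langle x^*,\bar A^Ty\rangle+\lambda\|x^*\|_1$, we have
$$
g(y)+\sum_i\xi_i(1-|a_i^Ty|)\le\mathrm{opt}\quad\text{for all }y,\qquad \sum_i\xi_i\le\mathrm{opt}.\tag{2}
$$

With a sufficiently large absolute constant $c_0$, define
$$
L=\lceil c_0\ln(nD/\varepsilon)\rceil,\quad \mu=\min\{D^{2/5},(D/\varepsilon)^{1/4}\},\quad \omega=32D\sqrt L,\quad \Delta^2=32LD/\varepsilon,
$$
$$
T=\lceil2^{16}L^2\mu\rceil,\quad \eta=\frac{256L}{T},\quad \theta=\frac1{\eta(L+2)},\quad r=\theta\sqrt T,\quad \delta=\frac{\eta^2}{\omega+4}.
$$
Note that $\theta\ge\mu\ge1$ and $r\ge L\mu^{3/2}$. We write $\|y\|_H^2=y^THy$ and use two standard facts.

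**(F1)** Call $\{i:|a_i^Tz|+\|Sa_i\|>c\}$ a *range*, for any vector $z$, matrix $S$ and $c\ge0$. A range is a Boolean combination of $O(1)$ quadratic inequalities in $a_i$, so ranges have VC dimension $O(D^2)$. By Haussler and Welzl (1987), there is $R=\mathrm{poly}(D,L)$ with the following property. Draw $R$ independent indices from any distribution. With probability at least $1-e^{-L}$, every range that misses the sample has mass at most $\delta^2$.

**(F2)** Let $h_1,\dots,h_k$ be independent standard Gaussian vectors, with $k\ge L$. For fixed $a$ and $y$, Bernstein's inequality gives, with probability at least $1-e^{-L}$,
$$
\Big|\frac1k\sum_j(a^Th_j)(y^Th_j)-a^Ty\Big|=O\big(\|a\|\|y\|\sqrt{L/k}\big).
$$
In particular, for a known symmetric $S$, $O(L)$ full products give estimates in $[\frac12\|Sa_i\|,\|Sa_i\|]$ for all $i$, except with probability $ne^{-L}$.

An *accident* is a failure of (F1), of (F2), or of one of the high-probability events identified in the proofs. There are $\mathrm{poly}(D,L)$ occasions for one, each of probability at most $ne^{-L}$. Their total probability is therefore below $1/10$.

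**Lemma 1.** *Barring accidents, $O(L^2)$ full products and $\mathrm{poly}(D,L)$ reads give a set $W$ whose columns span the column space of $\bar A$, and a matrix $H_0\succ0$ on that space, such that within that space*
$$
\|a_i\|_{H_0^{-1}}\le1\ \text{ for all }i,\qquad \|y\|_{H_0}\le\sqrt{LD}\ \text{ for all }y\in\mathcal P(W).\tag{3}
$$
*Moreover, $\mathrm{opt}(W)\le\sqrt{LD}\,\mathrm{opt}$.*

From now on we discard zero columns and work in the column space. If it is a proper subspace, we replace $g$ by its supremum over the orthogonal directions and $D$ by the rank. The new $g$ is concave, is finite by (2), and satisfies (2) and $g(0)\ge0$.

### 3.2 The averaged center

For a target value $\tau$, define
$$
C(W)=\{y\in\mathcal P(W):g(y)\ge\tau\},\qquad \psi_i(y)=1+\varepsilon-|a_i^Ty|.
$$
The set $C(W)$ is compact and convex. It is empty exactly when $\mathrm{opt}(W)<\tau$.

Let $\mathrm{wid}_\zeta(C)=\max_{y,y'\in C}\zeta^T(y-y')$. We say that $H\succ0$ *fits* $C$ if
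$$
\mathrm{diam}_H(C)\le\Delta\qquad\text{and}\qquad \mathbb E_{\zeta\sim N(0,H)}\,\mathrm{wid}_\zeta(C)\le\omega .
$$
The second condition implies $\mathrm{diam}_H(C)\le2\omega$, because $\mathbb E|\zeta^Ty|=\sqrt{2/\pi}\,\|y\|_H$. By (3), $H_0$ fits $C(W)$.

A *phase* starts with a matrix $H$ that fits $C_0=C(W)$ and a point $y_0\in C_0$. These stay fixed while $W$ grows. For each $\zeta$, let $(z(\zeta),S(\zeta))$ solve
$$
\begin{aligned}
\min_{z,\ S\succ0}\quad&-\ln\det S+\frac{D}{2\Delta^2}\|z-y_0\|_H^2-\frac D\omega\,\zeta^T(z-y_0)\\
\text{s.t.}\quad&z\in C(W),\qquad \|Sa_i\|\le\psi_i(z)\quad(i\in W).
\end{aligned}\tag{4}
$$
If $C(W)\neq\emptyset$, the solution exists, and it is unique by strict convexity. The *averaged center* is
$$
\bar z=\bar z(W)=\mathbb E_{\zeta\sim N(0,H)}\,z(\zeta)\in C(W).
$$
It depends only on columns that have already been read.

**Lemma 2.** *Within a phase, let $W_0\subseteq W_1\subseteq\cdots$ have nonempty sets $C(W_j)$. Put $\ell_j=\|\bar z(W_j)-\bar z(W_{j-1})\|_H$. Then*
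$$
\sum_j\ell_j^2\le2\Delta^2L,\qquad \sum_j(\ell_j-\tfrac12)_+\le\omega L^{3/2}.
$$

**Lemma 3.** *If $\mathrm{wid}_\zeta(C_0)\le2\omega$, then $H/4+S(\zeta)^{-2}$ fits $C(W)$.*

The outer method is a bisection on $\tau$.

> **Algorithm 1. Working set method for (1)**
>
> 1. Obtain $W$ and $H_0$ from Lemma 1. Set $\mathrm{lo}=0$ and $\mathrm{hi}=\mathrm{opt}(W)$.
> 2. Repeat $L$ times:
>    - Set $\tau=(\mathrm{lo}+\mathrm{hi})/2$ and $H=H_0$.
>    - Run $L$ successive phases (Algorithm 2), stopping as soon as $C(W)=\emptyset$.
>    - If $C(W)=\emptyset$, set $\mathrm{hi}=\tau$. Otherwise set $\mathrm{lo}=\tau$.
> 3. Return a solution of (1) restricted to $W$.

## 4. A sketched method for one phase

Put $\nu_i=\|a_i\|_{H^{-1}}$. A phase makes $T$ multiplicative weight updates. Before each update it removes all large constraint violations, using a sketch instead of full products.

> **Algorithm 2. One phase**
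>
> 1. Use (F2) to compute $\hat\nu_i\in[2\nu_i,4\nu_i]$. Draw fresh $h_1,\dots,h_k\sim N(0,H^{-1})$, with $k=\Theta(TL)$, and compute all $\bar A^Th_j$. Set $z_{\rm ref}=\bar z$ and compute $\bar A^Tz_{\rm ref}$. Set all weights $p_i=1$.
> 2. For $t=1,\dots,T$:
>    - (a) Add to $W$ a sample of $R$ indices drawn proportionally to $p$.
>    - (b) If $\|\bar z-z_{\rm ref}\|_H>r$, set $z_{\rm ref}=\bar z$ and compute $\bar A^Tz_{\rm ref}$ (a *refresh*). Draw $i$ with probability proportional to $\exp(-\psi_i(\bar z)/(\theta\hat\nu_i))$. If $\psi_i(\bar z)<-\theta\hat\nu_i$, add $i$ to $W$ (a *cut*) and repeat (b).
>    - (c) Set $\bar z_t=\bar z$. Draw $\zeta_t\sim N(0,H)$ and set $S_t=S(\zeta_t)$. Compute $\bar A^T\bar z_t$ and estimates $\sigma_{ti}\in[\frac12\|S_ta_i\|,\|S_ta_i\|]$. For every $i$, set
> $$Y_{ti}=\min\{\hat\nu_i,\sigma_{ti}\},\qquad \gamma_{ti}=\frac{Y_{ti}-\psi_i(\bar z_t)}{\hat\nu_i},\qquad p_i\leftarrow p_i\,e^{\eta\gamma_{ti}}.$$
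> 3. Choose $t$ uniformly among those with $\mathrm{wid}_{\zeta_t}(C_0)\le2\omega$. Set $H\leftarrow H/4+S_t^{-2}$.

By Lemma 3, the new matrix fits the set with which the next phase starts.

### 4.1 Implementation of the sampling step

Step (b) is executed too often to allow a full product each time. We instead estimate $a_i^T\bar z$ by
$$
a_i^Tz_{\rm ref}+\frac1k\sum_{j=1}^k(a_i^Th_j)\,h_j^TH(\bar z-z_{\rm ref}).\tag{5}
$$
Let $\hat\psi_i$ be the resulting estimate of $\psi_i(\bar z)$. Propose $i$ with probability proportional to $\exp(-\hat\psi_i/(\theta\hat\nu_i))$. Read column $i$ and accept it with probability
$$
\min\Big\{1,\ \exp\Big(\frac{\hat\psi_i-\psi_i(\bar z)}{\theta\hat\nu_i}-1\Big)\Big\}.
$$
Repeat until a proposal is accepted. Rejected columns are not added to $W$.

**Lemma 4.** *Barring accidents, this procedure implements step (b) exactly. A phase makes $O(L\mu)$ refreshes and $O(DL^2/\mu)$ cuts. It uses $O(L^3\mu)$ full products and $\mathrm{poly}(D,L)$ reads.*

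## 5. Complexity analysis

All proofs are in Appendix A.

### 5.1 Complexity of the working set method

We measure progress by $X(H)=\sum_i\xi_i\|a_i\|_{H^{-1}}$.

**Lemma 5.** *Suppose $\tau\ge(1+2\varepsilon)\,\mathrm{opt}$. Let $\mathcal E$ be the event that a phase started at $H$ finishes without an accident and with $C(W)\ne\emptyset$. Let $H^+$ be its output. Then $\mathcal E$ can occur only if $X(H)\ge\varepsilon\,\mathrm{opt}$, and*
$$
\mathbb E\big[X(H^+)\mathbf 1_{\mathcal E}\big]\le X(H)/2 .
$$

**Theorem 1.** *For every feasible instance of (1), with probability at least $2/3$, Algorithm 1 returns $x$ with $Bx=d$ and $f(x)\le(1+3\varepsilon)\,\mathrm{opt}$, using*
$$
O\Big(\min\{D^{2/5},(D/\varepsilon)^{1/4}\}\,\log^5(nD/\varepsilon)\Big)
$$
*full products and $\mathrm{poly}(D,\log(nD/\varepsilon))$ column reads.*

**Corollary 1.** *Suppose the columns are divided arbitrarily among $P$ machines. Each machine has a private channel to a coordinator who knows $b,d,\lambda$. The guarantee of Theorem 1 is attained by transmitting*
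$$
\tilde O\Big(PD\min\{D^{2/5},(D/\varepsilon)^{1/4}\}+\mathrm{poly}(D)\Big)
$$
*numbers in total.*

The transmitted numbers are coordinates of vectors and sums of weights. We do not analyze their rounding, whereas Ghadiri et al. do count bits. Their additive term is also smaller, so our improvement concerns large $P$.

### 5.2 A lower bound

A column read is the product $\bar Ae_i$. The next result allows arbitrary products $\bar Ax$ in its place.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $m+s=D$, $Q\ge D$, $\alpha\ge1$ and*
$$
1\le J\le c\Big(\frac{D}{\alpha^2\ln Q}\Big)^{1/4}.
$$
*There is $n\le Q^{O(1)}$ such that no randomized algorithm making $J$ full products and $Q$ products $\bar Ax$ can, on every feasible instance, return a feasible $x$ with $f(x)\le\alpha\,\mathrm{opt}$ with probability at least $2/3$.*

Take $Q$ to be a sufficiently large power of $D$. Theorems 1 and 2 then show that the number of full products needed at any constant accuracy is $\tilde\Theta(D^{1/4})$.

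Theorem 2 holds for every split of $D$, so it covers the ordinary Lasso and basis pursuit. It also covers the sum-to-zero constraint. Indeed, the Lasso with matrix $A$ has the same value as the sum-to-zero Lasso with matrix $[A,-A]$, as the map $x\mapsto(x/2,-x/2)$ shows.

## 6. Conclusion

When work on a few columns is cheap, the constrained Lasso can be solved to high accuracy with polynomially fewer full products than the $\sqrt D$ iterations of interior point methods. At constant accuracy the optimal exponent is $1/4$. At high accuracy we have only shown that it lies between $1/4$ and $2/5$. We have not optimized the number of reads or the work on stored columns, and we make no claim about practical speed. It would be useful to know whether a semismooth Newton solver on the working set can replace the averaged center.

## A. Proofs

### A.1 Proofs for the initialization and the averaged center

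**Proof of Lemma 1.** Start with $W=\emptyset$. Multiply $\bar A^T$ by a Gaussian vector in the orthogonal complement of the stored columns. Almost surely, the nonzero entries identify the columns outside the current span. Add $R$ of these, chosen uniformly. By (F1), with $z=0$, $c=0$ and $S$ a projection, the number of columns outside the span at least halves. After $O(\log n)$ repetitions, $W$ spans the column space. In particular, the restricted problem is feasible.

Next run $K=\lceil\log_2n\rceil+2$ rounds, starting from unit weights. In round $t$, add a weighted sample of $R$ indices to $W$. Let $S_t\succ0$ map the unit ball onto the largest-volume ellipsoid in $\mathcal P(W)$. Estimate all $\|S_ta_i\|$ by (F2), and double the weight of every index whose estimate exceeds $1$.

By (F1), the final total weight is at most $n(1+\delta^2)^K<2^K$. Hence every $i$ escapes doubling in some round, and in that round $\|S_ta_i\|\le2$. Put $H_0=4\sum_tS_t^{-2}$. Then $\|a_i\|_{H_0^{-1}}\le1$. John's theorem for symmetric bodies gives $\|S_t^{-1}y\|^2\le D$ on $\mathcal P(W)$. Thus $\|y\|_{H_0}^2\le4KD\le LD$ there, which proves (3).

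Finally, let $y\in\mathcal P(W)$. By (3), $y/\sqrt{LD}$ satisfies every dual constraint. Concavity and $g(0)\ge0$ give $\mathrm{opt}\ge g(y)/\sqrt{LD}$. ∎

**Proof of Lemma 2.** Let $V_j(\zeta)$ and $z_j(\zeta)$ be the optimal value and center in (4) for $W_j$. Put $U_j=V_j-V_{j-1}\ge0$.

By (3), the matrix $\varepsilon H_0^{-1/2}$ is feasible together with any $z\in C(W_j)$. Conversely, every feasible $S$ maps the unit ball into $2\mathcal P(W_j)$, so $\det S\le(2\sqrt{LD})^D\det H_0^{-1/2}$. Therefore
$$
\sum_jU_j\le D\Big(\ln\frac{2\sqrt{LD}}\varepsilon+\frac12+\frac{\mathrm{wid}_\zeta(C_0)}\omega\Big).
$$
We have $\mathbb E\,\mathrm{wid}_\zeta(C_0)\le\omega$ and $\mathrm{wid}_\zeta(C_0)\le2\omega\|\zeta\|_{H^{-1}}$. It follows that
$$
\sum_j\mathbb EU_j\le DL,\qquad (\mathbb EU_j^2)^{1/2}\le D(L+2\sqrt D).\tag{6}
$$

The solution for $W_j$ is feasible for $W_{j-1}$. Strong convexity in $z$ gives $U_j\ge\frac D{2\Delta^2}\|z_j-z_{j-1}\|_H^2$. Jensen's inequality and (6) prove the first claim.

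For the second claim, $V_j$ is concave and Lipschitz, and uniqueness gives $\nabla V_j=-\frac D\omega(z_j-y_0)$. Let $\|a\|_{H^{-1}}=1$, so that $G=a^TH^{-1}\zeta$ is standard normal. Gaussian integration by parts gives
$$
\frac D\omega\,a^T\big(\bar z(W_{j-1})-\bar z(W_j)\big)=\mathbb E[U_jG]\le\sqrt L\,\mathbb EU_j+2e^{-L/8}(\mathbb EU_j^2)^{1/2}.
$$
The inequality splits at $|G|=\sqrt L$ and applies Cauchy–Schwarz to the tail. Maximize over $a$. By (6) and the choice of $c_0$,
$$
\ell_j\le\frac{\omega\sqrt L}D\,\mathbb EU_j+\frac12 .
$$
Summing and using (6) once more completes the proof. ∎

**Proof of Lemma 3.** Write $(z,S)=(z(\zeta),S(\zeta))$. Let $j$ range over both signed copies $a_j=\pm a_i$ of the stored columns, and put $\phi_j(y)=1+\varepsilon-a_j^Ty$. The constraints $\|Sa_j\|\le\phi_j(z)$ are strictly feasible, so they have Lagrange multipliers $\beta_j\ge0$. In what follows we keep only the indices with $\beta_j>0$. For these, $\|Sa_j\|=\phi_j(z)\ge\varepsilon$.

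Let $M=\sum_j\beta_ja_ja_j^T/\phi_j(z)$. Stationarity in $S$ says $SM+MS=2S^{-1}$. The unique solution of this equation is $M=S^{-2}$. Put $c_j=\beta_j\phi_j(z)$ and $q_j=Sa_j/\phi_j(z)$. Then
$$
\|q_j\|=1,\qquad\sum_jc_jq_jq_j^T=I,\qquad\sum_jc_j=D.
$$
Optimality in $z$ gives, for every $y\in C(W)$,
$$
-\sum_j\beta_ja_j^T(y-z)\le\Big\langle\frac D{\Delta^2}H(z-y_0)-\frac D\omega\zeta,\ y-z\Big\rangle\le3D.
$$
Hence the ratios $\pi_j(y)=\phi_j(y)/\phi_j(z)$ satisfy
$$
0\le\pi_j(y)\le3/\varepsilon,\qquad\sum_jc_j\pi_j(y)\le4D.
$$

For $y,y'\in C(W)$ we have $q_j^TS^{-1}(y-y')=\pi_j(y')-\pi_j(y)$. Consequently,
$$
S^{-1}(y-y')=\sum_jc_j\big(\pi_j(y')-\pi_j(y)\big)q_j\in8D\,\mathrm{conv}\{\pm q_j\}
$$
and
$$
\|S^{-1}(y-y')\|^2=\sum_jc_j\big(\pi_j(y')-\pi_j(y)\big)^2\le24D/\varepsilon.
$$
The squared diameter in the new norm is thus at most $\Delta^2/4+24D/\varepsilon\le\Delta^2$.

A Gaussian vector with the new covariance has the form $\zeta'/2+S^{-1}G$, with $\zeta'\sim N(0,H)$ and $G\sim N(0,I)$. The expected width is therefore at most
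$$
\omega/2+8D\,\mathbb E\max_j|q_j^TG|\le\omega/2+8D\sqrt{2\ln(2n)}\le\omega.\qquad∎
$$

### A.2 Proofs for the complexity of the working set method

**Proof of Lemma 4.** Call the sketch *accurate* at an execution of (b) if $|\hat\psi_i-\psi_i(\bar z)|\le\theta\hat\nu_i$ for all $i$. In that case the accepted index has exactly the law prescribed in (b). Each proposal is accepted with probability at least $e^{-2}$, so needing more than $8L$ proposals is an accident.

Consider the process that samples from the prescribed law directly. Its trajectory is independent of $h_1,\dots,h_k$. At each draw, $\|\bar z-z_{\rm ref}\|_H\le r$. For a suitable $k=\Theta(TL)$, fact (F2) bounds the error of (5) by $\nu_ir/\sqrt T\le\theta\hat\nu_i$ for all $i$, except with probability $ne^{-L}$. The implemented process can be coupled with this one until the first inaccurate sketch, which we count as an accident. Adaptivity therefore causes no further loss.

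After a cut at $i$, the new center satisfies $\psi_i\ge0$. The center has thus moved by at least $\theta\ge1$ in the $H$-norm. By Lemma 2 there are at most $2\omega L^{3/2}/\theta=O(DL^2/\mu)$ cuts.

Applied to successive reference points, the same lemma bounds the number of refreshes by
$$
\min\Big\{\frac{2\omega L^{3/2}}r,\ \frac{2\Delta^2L}{r^2}\Big\}\le64\min\Big\{\frac{DL}{\mu^{3/2}},\ \frac D{\varepsilon\mu^3}\Big\}\le64L\mu .
$$
The last step uses the first term if $\mu=D^{2/5}$ and the second if $\mu=(D/\varepsilon)^{1/4}$.

Step 1 and all executions of (c) use $O(TL)=O(L^3\mu)$ products. There are $TR$ reads in (a) and $O(L)$ reads for each execution of (b). ∎

**Proof of Lemma 5.** By the coupling in Lemma 4, we may assume that (b) samples exactly.

*The updates are bounded above.* Suppose some $i$ has $\psi_i(\bar z)<-(L+1)\theta\hat\nu_i$. Then the draw in (b) fails to produce a cut with probability at most $ne^{-L}$. We count this as an accident. Otherwise, on reaching (c),
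$$
\eta\gamma_{ti}\le\eta\big(1+(L+1)\theta\big)\le1\qquad\text{for all }i.\tag{7}
$$

*Most updates have small mean.* Condition on the history before $\zeta_t$ is drawn. Call $i$ *good* if
$$
\Pr_\zeta\big[\|S(\zeta)a_i\|>\psi_i(z(\zeta))\big]\le\delta.
$$
For every $\zeta$, the indices satisfying the inequality inside the brackets form a range that misses $W$. By (F1) and Markov's inequality, the indices that are not good carry at most a fraction $\delta$ of the weight.

If $i$ is good, then $\psi_i\ge0$ somewhere in $C(W)$. Since $\mathrm{diam}_H(C(W))\le2\omega$, we get $\psi_i\ge-\omega\hat\nu_i$ throughout $C(W)$. Concavity of $\psi_i$ now gives
$$
\mathbb E\min\{\hat\nu_i,\|S(\zeta)a_i\|\}\le\mathbb E\,\psi_i(z(\zeta))+\delta(1+\omega)\hat\nu_i\le\psi_i(\bar z_t)+\delta(1+\omega)\hat\nu_i.
$$
The minimum lies in $[0,\hat\nu_i]$ and, barring accidents, is at least $Y_{ti}$. By Hoeffding's lemma, the expected factor $e^{\eta\gamma_{ti}}$ of a good index, off accidents, is at most $\exp(\eta\delta(1+\omega)+\eta^2/8)$.

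*The total weight grows slowly.* Let $\Phi_t=\sum_ip_i$ after step $t$. Set $\Phi_t=0$ once an accident has occurred or $C(W)$ has become empty. Using (7) for the indices that are not good,
$$
\mathbb E\Phi_t\le\big(e^{\eta\delta(1+\omega)+\eta^2/8}+e\delta\big)\mathbb E\Phi_{t-1}\le e^{2\eta^2}\,\mathbb E\Phi_{t-1}.
$$
So $\Phi_T>ne^{L+2\eta^2T}$ has probability at most $e^{-L}$, and we count it as an accident. On $\mathcal E$, every $i$ therefore satisfies
$$
\sum_{t=1}^T\gamma_{ti}\le\frac{2L}\eta+2\eta T\le\frac T{64}.
$$

*The potential contracts.* Since $g(\bar z_t)\ge\tau$, inequality (2) gives
$$
\sum_i\xi_i\psi_i(\bar z_t)\le(1+\varepsilon)\,\mathrm{opt}-\tau\le-\varepsilon\,\mathrm{opt}.
$$
Now $Y_{ti}=\hat\nu_i\gamma_{ti}+\psi_i(\bar z_t)$ and $\hat\nu_i\le4\nu_i$. Hence
$$
0\le\frac1T\sum_{t=1}^T\sum_i\xi_iY_{ti}\le\frac{X(H)}{16}-\varepsilon\,\mathrm{opt}.\tag{8}
$$
This proves the first claim.

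By Markov's inequality, each $t$ is eligible in step 3 with probability at least $1/2$, independently of the others. Having fewer than $T/4$ eligible indices is an accident. For the chosen $t$,
$$
\|a_i\|_{(H^+)^{-1}}\le\min\{2\nu_i,\|S_ta_i\|\}\le2Y_{ti}.
$$
Average over the eligible $t$ and use (8). The mean of $X(H^+)$ is at most $4\cdot2\cdot X(H)/16=X(H)/2$. ∎

**Proof of Theorem 1.** If $\mathrm{opt}=0$, Lemma 1 already gives an optimal working set. Otherwise, consider a bisection step with $\tau\ge(1+2\varepsilon)\,\mathrm{opt}$. By (2) and (3), $X(H_0)\le\mathrm{opt}$. By Lemma 5 and Markov's inequality, the probability of finishing $L$ phases with no accident and with $C(W)\ne\emptyset$ is at most $2^{1-L}/\varepsilon$.

A union bound shows that, with probability at least $2/3$, no accident occurs and the bisection maintains
$$
\mathrm{opt}(W)\le\mathrm{hi},\qquad\mathrm{lo}\le(1+2\varepsilon)\,\mathrm{opt}.
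$$
At the end, $\mathrm{hi}-\mathrm{lo}\le2^{-L}\sqrt{LD}\,\mathrm{opt}\le\varepsilon\,\mathrm{opt}$. Thus $\mathrm{opt}(W)\le(1+3\varepsilon)\,\mathrm{opt}$. There are at most $L^2$ phases, and Lemma 4 gives the cost. ∎

**Proof of Corollary 1.** For a full product, the coordinator sends the vector to every machine, at a cost of $PD$ numbers. Each machine keeps its own entries of the result and maintains its own weights. To sample, the coordinator collects one total weight from each machine, chooses a machine proportionally, and asks it for a sampled column. All reads together cost $\mathrm{poly}(D,L)$ numbers.

An execution of (b) also requires sending the $k=\tilde O(\mu)$ coefficients $h_j^TH(\bar z-z_{\rm ref})$ of (5). By Lemma 4 there are $\tilde O(\mu+D/\mu)$ executions. They cost $\tilde O(D)$ numbers per machine in total. ∎

### A.3 Proof of the lower bound

Apart from the data of (1) and the parameters of Theorem 2, notation in this subsection is local. Replace $Q$ by $Q+1$, so that the algorithm can evaluate its own output. Put
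$$
\lambda=1,\quad T=J+1,\quad k=2J,\quad p=\lfloor D/T\rfloor,\quad\beta=\frac1{200D},\quad\rho=\sqrt{1-\beta^2}.
$$
We will choose $\chi=Q^{-c_1}$ and then $N=Q^{c_2}$, with large absolute integers $c_1$ and $c_2$.

**Step 1: two random instances.** Divide $\{1,\dots,kN\}$ into $k$ segments of length $N$. Draw independent unit vectors $w_1,\dots,w_T\in\mathbb R^{kN}$. Each has one nonzero entry in every segment, at a uniform position, equal to $\pm k^{-1/2}$ with a uniform sign.

Let $G'_1,\dots,G'_{T-1}$ and $E_1,\dots,E_T$ be independent standard Gaussian $kN\times p$ matrices, and let $v_1\sim N(0,I_p)$. Define
$$
v_{t+1}=(G_t')^Tw_t,\qquad G_t=\big(I-(1-\beta)w_tw_t^T\big)E_t+\rho\,w_tv_t^T.
$$
This is the *linked* case. The *broken* case differs only in that $G_T=E_T$.

Split $\mathbb R^D$ into $T$ blocks of size $p$, padding with zeros. For each $t$ and $i$, the matrix $\bar A$ has a column containing row $i$ of $G_t$ in block $t$. If $t<T$, that column also contains the negative of row $i$ of $G'_t$ in block $t+1$. Add the $D$ unit vectors as further columns. Thus $n=TkN+D$, and the instance is feasible. Finally, set $(b,-d)=(v_1,0,\dots,0)$.

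**Step 2: the values differ.** In the linked case take $x=(w_1,\dots,w_T)$. Block $t$ of $\bar Ax-(b,-d)$ equals $(\rho-1)v_t+\beta E_t^Tw_t$. The expected $\ell_1$ norm of this residual is at most $2D\beta=0.01$. Cancel it with the unit columns. With probability at least $0.99$,
$$
\mathrm{opt}\le T\sqrt k+1\le2T\sqrt k .
$$

In the broken case let $y=(v_1,\dots,v_T)$, and condition on all $v_t$ and $w_t$. For $t<T$, the vector $G_tv_t-G'_tv_{t+1}$ is Gaussian. Its mean is $(\rho\|v_t\|^2-\|v_{t+1}\|^2)w_t$, and its covariance is at most $(\|v_t\|^2+\|v_{t+1}\|^2)I$. Also $G_Tv_T\sim N(0,\|v_T\|^2I)$.

The $v_t$ are standard Gaussian, so $\|v_t\|^2=p+O(\sqrt{p\ln n})$ with high probability. Hence, with probability at least $0.99$, all $\|v_t\|^2$ lie in $[p/2,2p]$ and $\|\bar A^Ty\|_\infty\le\kappa:=C\sqrt{p\ln n}$, for an absolute constant $C$. Weak duality gives
$$
\mathrm{opt}\ge g(-y/\kappa)\ge\frac p{2\kappa}-T>2\alpha T\sqrt k .
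$$
The last inequality follows from the bound on $J$ when $c$ is small, because $\ln n=O(\ln Q)$.

Now accept if the algorithm's output is feasible and has value at most $2\alpha T\sqrt k$. An $\alpha$-approximation algorithm accepts with probability at least $0.66$ in the linked case and at most $0.01$ in the broken case. It remains to show that its two views are within total variation distance $1/2$.

**Step 3: reformulating the queries.** Put $G'_0=v_1^T$ and $w_0=1$. Let $M_t$ be $G'_{t-1}$ stacked on top of $G_t$. Write $e=(w_{t-1},0)$ and $e'=(0,w_t)$. Given all the $w_t$, the matrices $M_t$ are independent. The columns of $M_t$ are independent $N(0,\Sigma)$ vectors, where
$$
\Sigma=I+\rho\big(e\,e'^T+e'e^T\big)\succeq\tfrac12\beta^2I .
$$
In the broken case, $M_T$ has $\Sigma=I$ instead.

A full product is determined by one *column query* $M_tu$ for each $t$. A product $\bar Ax$ is determined by two *row queries* $M_t^Tx'$ for each $t$, with $x'$ supported on one half of $M_t$. The known vector $v_1$ counts as a row query to $G'_0$. We give the algorithm all these answers. For each matrix we may assume that the queries of each type are orthonormal. Let $\mathcal U$ and $\mathcal X$ be the spans of the column and row queries so far, and let $\Pi$ denote orthogonal projection.

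We help the algorithm further. Immediately before answering its $j$th full product, we reveal $w_j$ and all of $M_j$.

A row query $x'$ to $G_t$ or $G'_t$ is *bad* if it is made before $w_t$ is revealed and $|w_t^Tx'|>\chi/\sqrt Q$.

**Step 4: an ideal process.** Given the $w_t$, draw for each $t$ an independent *table* $Z_t$ consisting of $J$ independent $N(0,\Sigma)$ columns. While $M_t$ is unrevealed, the ideal process answers as follows.

- For a column query $u$, the component $\Pi_{\mathcal X}M_tu$ is determined by earlier answers. The remaining component is $\Pi_{\mathcal X^\perp}$ applied to the next unused column of $Z_t$.
- For a row query $x'$, the component $\Pi_{\mathcal U}M_t^Tx'$ is determined by earlier answers. The remaining component is a fresh standard Gaussian vector in $\mathcal U^\perp$.

When $M_j$ is revealed, it is drawn from its true conditional law given $w_{j-1}$, $w_j$ and the answers. Thus the ideal view is a function of the tables, the revealed $w_j$, and independent randomness. Since $M_T$ is never revealed, it is the same function in the linked and broken cases.

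We couple the real and ideal processes one query at a time, until the first bad query. Condition on the $w_t$ and on the history. In the real process, the vectors $M_tu$, for $u$ in an orthonormal basis of $\mathcal U^\perp$, are independent $N(0,\Sigma)$ vectors conditioned on their components in $\mathcal X$. A query reveals, for at most $p$ of these vectors, the component in a subspace $\mathcal Y\perp\mathcal X$. Each such component has real law
$$
N\big(\Sigma_{\mathcal{YX}}\Sigma_{\mathcal{XX}}^{-1}\Pi_{\mathcal X}M_tu,\ \ \Sigma_{\mathcal{YY}}-\Sigma_{\mathcal{YX}}\Sigma_{\mathcal{XX}}^{-1}\Sigma_{\mathcal{XY}}\big)
$$
and ideal law $N(0,\Sigma_{\mathcal{YY}})$. For a row query, $\Sigma_{\mathcal{YY}}=1$ because $x'$ is supported on one half.

Suppose there has been no bad query. Then $\|\Pi_{\mathcal X}e'\|\le\chi$. For a row query that is not bad, also $\|\Pi_{\mathcal Y}e'\|\le\chi$. For a column query, also $\|\Pi_{\mathcal X}e\|\le\chi$, because $w_{t-1}$ is unrevealed or has only just been revealed. In both cases
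$$
\|\Sigma_{\mathcal{YX}}\|_F\le2\chi,\qquad\Sigma_{\mathcal{XX}}\succeq\tfrac12I .
$$

If $\Lambda\succeq\sigma I$, the total variation distance between $N(a,\Lambda')$ and $N(0,\Lambda)$ is $O(\|a\|/\sqrt\sigma+\|\Lambda'-\Lambda\|_F/\sigma)$. This follows from Pinsker's inequality for the mean and Devroye et al. (2018) for the covariance. In the ideal process, $\mathbb E\|\Pi_{\mathcal X}M_t\Pi_{\mathcal U^\perp}\|_F^2\le2Qp$, since this matrix is built from projections of at most $2Q$ fresh Gaussian vectors.

Each query therefore breaks the coupling with probability $O(\chi\sqrt{Qp}/\beta^2)$. There are $O(TQ)$ queries. For large $c_1$, the real and ideal views differ in total variation by at most $0.01$ plus the ideal probability of a bad query.

**Step 5: the tables hide $w_t$.** Fix $t$ and condition on all $w_{t'}$ with $t'\ne t$. As a reference law, take $Z_t$ and $Z_{t+1}$ (if present) to be standard Gaussian and independent of $w_t$.

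Given $w_t=w$, the tables have a likelihood ratio $\mathcal L_w$ with at most $2J=k$ factors, one for each linked column. Each factor has the form $\varphi(w^Tz,z')$. Here $z$ is one half of a table column, and $z'$ is the inner product of the other half with $w_{t-1}$ or $w_{t+1}$. The function $\varphi$ is the density of a standard Gaussian pair with correlation $\rho$, relative to an independent pair.

Mehler's formula says $\varphi(a,a')=\sum_{j\ge0}\rho^j\mathsf h_j(a)\mathsf h_j(a')$, with orthonormal Hermite polynomials $\mathsf h_j$. It gives
$$
\mathbb E_{\rm ref}\,\varphi(w^Tz,z')\,\varphi(\tilde w^Tz,z')=\frac1{1-\rho^2w^T\tilde w}.
$$
Suppose $w$ and $\tilde w$ share $o$ positions. Then $w^T\tilde w\le o/k$. Convexity gives $-\ln(1-\rho^2x)\le x\ln\beta^{-2}$ on $[0,1]$, so $\mathbb E_{\rm ref}\,\mathcal L_w\mathcal L_{\tilde w}\le\beta^{-2o}$.

Let $\mathcal L$ be the average of $\mathcal L_w$ over $w$. Let $\mathcal L^{(l)}$ be the average in which the position in segment $l$ is held fixed. In each segment, two independent positions agree with probability $1/N$. Hence
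$$
\mathbb E_{\rm ref}\,\mathcal L^2\le\Big(1+\frac1{N\beta^2}\Big)^k,\qquad
\mathbb E_{\rm ref}\,(\mathcal L^{(l)})^2\le\beta^{-2}\Big(1+\frac1{N\beta^2}\Big)^k.\tag{9}
$$

Consider a row query $x'$ made before $w_t$ is revealed. It is a function of the tables, the other $w_{t'}$, and independent randomness. If it is bad, some position of $w_t$ lies in
$$
\{i:|x'_i|>\chi/\sqrt{kQ}\},
$$
a set of size at most $kQ/\chi^2$. For a given segment, this has reference probability at most $kQ/(\chi^2N)$. By Cauchy–Schwarz and (9), its ideal probability is at most
$$
\Big(\frac{2kQ}{\beta^2\chi^2N}\Big)^{1/2}.
$$
Sum over the $k$ segments and the $O(TQ)$ queries. For large $c_2$, a bad query has probability at most $0.01$ in either case.

Finally, take $t=T$. The reference law is then exactly the broken law of the tables. By (9), the two laws of $(Z_1,\dots,Z_T,w_1,\dots,w_J)$ have total variation distance at most $\frac12(\mathbb E_{\rm ref}\mathcal L^2-1)^{1/2}\le0.01$. The same bound holds for the two ideal views. The two real views are therefore within distance $0.05$, contradicting Step 2. This proves Theorem 2. ∎
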